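\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crt}{Criterion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}

\title{A criterion of optimal order in $L_p$, $1\le p\le2$, for testing an arbitrary continuous covariance function of a stationary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A centered stationary Gaussian process is observed on $[0,T+A]$, where $A\le T$. For every continuous covariance function $\rho$, every level $\delta\le1/5$, and $1\le p\le2$, we find the smallest distance from $\rho$ in $L_p[0,A]$ at which all stationary Gaussian alternatives can be detected, up to factors that depend only on the required power. The answer is expressed through the Christoffel function of the spectral measure, and a criterion with this order of accuracy is constructed. For $2<p<\infty$, the order of the distance is found under additional assumptions.
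\end{abstract}

\section{Introduction}\label{sec1}

Let $X$ be a centered measurable stationary Gaussian process with a continuous covariance function, observed on $[0,T+A]$, where $0<A\le T$. We study how far its covariance function must be from a given covariance function $\rho$ in the norm
\[
\|h\|_p=\biggl(\frac1A\int_0^A|h(\tau)|^p\,d\tau\biggr)^{1/p}
\]
before a criterion of level $\delta$ can detect the difference.

Criteria based on the correlogram $\hat\rho$ were obtained by Kozachenko and Fedoryanich \cite{KF} for $p=2$ and by Kozachenko and Troshki \cite{KT} for $p\ge1$; the underlying theory is in the book \cite{BK}. For fixed $p$, the criterion of \cite{KT} compares $\|\hat\rho-\rho\|_p$ with a threshold of order $\ln(1/\delta)\|(\var\hat\rho)^{1/2}\|_p$. It applies to every continuous $\rho$. However, only its error of the first kind is estimated, so the best possible accuracy was left undetermined.

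Optimal accuracy is the subject of minimax testing theory \cite{IS}. For stationary Gaussian sequences, Ermakov \cite{E} and Butucea and Zgheib \cite{BZ} tested the white noise hypothesis against smooth alternatives. Smooth spectral densities bounded away from zero can also be treated by asymptotic equivalence \cite{GNZ}. Results that adapt to an arbitrary null hypothesis are known for independent observations: see \cite{VV} for discrete distributions and \cite{LLM,CMS} for Gaussian sequences with unequal variances. We know of no published result of this kind for testing a stationary process.

Our aim is to find the optimal accuracy with no further assumptions on the hypothesis or on the alternatives. Let $F$ be the spectral measure of $\rho$, and let $\lambda$ be its Christoffel function for the interval $[0,T+A]$ (Definition~\ref{dchr}). Put
\begin{equation}\label{psi}
\begin{gathered}
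u=\ln\frac1\delta,\qquad v_l=\int_{l\le A|x|<l+1}\lambda(x)F(dx),\quad l=0,1,\dots,\\
\Psi=\Bigl(u\sum_l v_l^2\Bigr)^{1/4}+\Bigl(u\max_l v_l\Bigr)^{1/2}+u\sup_x\lambda(x).
\end{gathered}
\end{equation}
Let $\varepsilon_p$ be the smallest distance at which one criterion of level $\delta\le1/5$ has power $1-\beta\ge1/2$ against all alternatives. Our main result (Theorems \ref{tup} and \ref{tlow}) is that
\begin{equation}\label{main}
c\,\Psi\le\varepsilon_p\le C\beta^{-2}\Psi,\qquad 1\le p\le2,
\end{equation}
where $c$ and $C$ are absolute constants. The measure $F$ may have atoms, a singular part, poles, and gaps. The gain over the threshold of \cite{KT} can be large: in Example~\ref{ex3} the accuracy is at most of the order of its square, and in Example~\ref{ex2} it equals zero.

For $2<p<\infty$ and arbitrary $\rho$, we obtain only bounds that need not match. We find the order of $\varepsilon_p$ for such $p$ when $F$ dominates a polynomially decreasing density and one of two conditions holds: either $A$ is fixed and $F$ has a square integrable density near infinity, or $F$ has a bounded density, $\delta$ is fixed, and $1\le A\le T/3$. The second case shows that \eqref{main} does not extend to $p>2$.

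The paper has the following structure. Section~\ref{sec2} collects definitions and known results. Section~\ref{sec3} contains two estimates for trigonometric interpolation whose constants do not depend on the nodes. In Section~\ref{sec4} we use them to construct the criterion, and in Section~\ref{sec5} we prove its optimality. Section~\ref{sec6} deals with $p>2$ and gives examples.

\section{Some information about Christoffel functions and Gaussian polynomials}\label{sec2}

Throughout, $0<A\le T$, $L=T+A$, $0<\delta\le1/5$, $0<\beta\le1/2$, and $\sinc x=x^{-1}\sin x$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $|\cdot|_s$ for the $\ell_s$ norm of a sequence, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms.

For a continuous covariance function $r$, let $\Prob_r$ be the law in $L_2[0,L]$ of the corresponding centered stationary Gaussian process, and put $h=r-\rho$. The hypothesis $\mathbb H$ says that the law of $X$ is $\Prob_\rho$. It thus specifies $\rho$ on $[0,L]$; the threshold in \cite{KT} uses the same values of $\rho$.

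\begin{defin}
A criterion is a Borel function $\varphi\colon L_2[0,L]\to[0,1]$, the probability of rejecting $\mathbb H$. The separation radius $\varepsilon_p$ is the infimum of all $\varepsilon>0$ for which some criterion satisfies $\E_\rho\varphi\le\delta$ and $\E_r\varphi\ge1-\beta$ for every $r$ with $\|r-\rho\|_p\ge\varepsilon$.
\end{defin}

Clearly, $\varepsilon_p$ is nondecreasing in $p$.

\begin{defin}\label{dchr}
Let $\rho(\tau)=\int e^{i\tau x}F(dx)$. The Christoffel function of $F$ is
\[
\lambda(x)=\inf\int|P(y)|^2F(dy),
\]
where the infimum is over finite sums $P(y)=\sum_kc_ke^{it_ky}$ with $t_k\in[0,L]$ and $P(x)=1$.
\end{defin}

This is the least variance of a linear unbiased estimator of the amplitude of a harmonic of frequency $x$ observed in the noise $X$; see \cite{GS} and, for $x=0$, the survey \cite{G}. The function $\lambda$ is even, upper semicontinuous, and bounded by $\rho(0)$. By dominated convergence, we may also take for $P$ the Fourier transform of any finite complex measure on an interval of length $L$. We put
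\[
\Lambda=\sup\lambda,\qquad \nu(dx)=\lambda(x)F(dx),\qquad E_l=\{x: l\le A|x|<l+1\},
\]
so that $v_l=\nu(E_l)$.

Let $\mathcal T_N$ be the space of trigonometric polynomials of degree at most $N$, where $N\ge2$, and let $n=2N+1$. For a finite measure $F$ on the circle $\mathbb R/2\pi\mathbb Z$, put
\[
\lambda_N(x)=\min\Bigl\{\int|P|^2dF: P\in\mathcal T_N,\ P(x)=1\Bigr\},\qquad\Lambda_N=\sup\lambda_N.
\]
The fundamental polynomials for nodes $x_1<\dots<x_n<x_1+2\pi$ are
\[
\ell_j(x)=\prod_{k\ne j}\frac{\sin((x-x_k)/2)}{\sin((x_j-x_k)/2)}\in\mathcal T_N .
\]
We set $x_{j+n}=x_j+2\pi$ and read the other indices modulo $n$. A \emph{block} is a set of cyclically consecutive indices.

\begin{thm}[Szeg\H o quadrature, \cite{JNT}]\label{tquad}
For every finite measure $F$ on the circle and every $x_1$, there are nodes $x_2,\dots,x_n$ such that
\[
\int P\,dF=\sum_{j=1}^nw_jP(x_j)\quad\text{for all }P\in\mathcal T_{2N},\qquad w_j=\lambda_N(x_j).
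\]
\end{thm}

If $F$ is supported by fewer than $n$ points, the nodes are these points together with additional points of weight zero.

Wick products of linear functionals of $X$ are always taken with respect to $\Prob_\rho$. They are generated by $\wick{e^\xi}=\exp\{\xi-\E_\rho\xi^2/2\}$; see \cite{J}. Taking the expectation under $\Prob_r$, we get
\begin{equation}\label{wick}
\E_r\,\wick{X(t_1)\cdots X(t_{2k})}=\sum_{\text{pairings}}\ \prod_{\{a,b\}}h(t_a-t_b).
\end{equation}

For a tensor $a$ of order $d$ and a partition $\mathcal P$ of $\{1,\dots,d\}$, let $\|a\|_{\mathcal P}$ be the supremum of $\langle a,\bigotimes_{I\in\mathcal P}y_I\rangle$ over tensors $y_I$ of Euclidean norm one. Refining the partition does not increase this norm.

\begin{thm}[\cite{La}]\label{tlat}
Let $g$ be a standard Gaussian vector, and let $S=\sum a_{j_1\dots j_d}\wick{g_{j_1}\cdots g_{j_d}}$. Then
\[
(\E|S|^q)^{1/q}\le C(d)\sum_{\mathcal P}q^{|\mathcal P|/2}\|a\|_{\mathcal P},\qquad q\ge2 .
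\]
\end{thm}

In \cite{La} this is proved for $\sum a_{j_1\dots j_d}g^{(1)}_{j_1}\cdots g^{(d)}_{j_d}$ with independent $g^{(k)}$. The stated form follows by Jensen's inequality, since $S$ is $d^{d/2}$ times the conditional expectation of this sum given $g=d^{-1/2}\sum_kg^{(k)}$.

\begin{thm}[\cite{CW}]\label{tcw}
Let $S\ne0$ be a polynomial of degree at most $d$ in jointly Gaussian variables, or a mean square limit of such polynomials. Then
\[
\Prob\{|S|\le z\}\le Cd\bigl(z/\sqrt{\E S^2}\bigr)^{1/d},\qquad z>0.
\]
\end{thm}

\section{Estimates for trigonometric interpolation at arbitrary nodes}\label{sec3}

Let $d(x)$ be the distance from $x$ to $2\pi\mathbb Z$, and let $\phi_M(x)=(1+M^2d(x)^2)^{-1}$. We shall use the kernel
\[
U(z)=\Bigl(\frac1{N'}\sum_{t=0}^{N'-1}e^{itz}\Bigr)^6,\qquad N'=\lfloor N/6\rfloor+1 .
\]
Its frequencies lie in $[0,N]$, $U(0)=1$, and $|U(x+iy)|\le C\phi_N(x)^3$ for $|y|\le1/N$.

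The first theorem writes an exponential as an almost diagonal quadratic form in the fundamental polynomials. The nodes may cluster and may leave large gaps.

\begin{thm}\label{trep}
For arbitrary nodes, there are functions $\mu_{jk}\in C^1[0,N]$ and numbers $\alpha_{jk}$ with $|\mu_{jk}|+N|\mu_{jk}'|\le\alpha_{jk}$ and $\alpha_{jj}=1$ such that
\begin{equation}\label{rep}
e^{imx}=\sum_{j,k=1}^ne^{imx_k}\mu_{jk}(m)\,\ell_j(x)\ell_k(x),\qquad m=0,\dots,N,
\end{equation}
and, for every block $J$,
\begin{equation}\label{cut}
\sum_{j\notin J}\sum_{k\in J}\alpha_{jk}\le C .
\end{equation}
\end{thm}

\begin{remark}
The complement of a block is a block. Hence \eqref{cut} bounds all row sums and all column sums of $(\alpha_{jk})$.
\end{remark}

\begin{proof}
\emph{Step 1: a lower bound for $\ell_j$.} We need the trigonometric form of a lemma of Erd\H os and Tur\'an \cite{ET}: the polynomial $P=\ell_j+\ell_{j+1}$ is at least $1$ on $[x_j,x_{j+1}]$. Otherwise, $P$ has a local minimum in this interval and a local maximum on each side of that minimum, all within $(x_{j-1},x_{j+2})$. Rolle's theorem gives $n-3$ further zeros of $P'$ between the remaining nodes. This is impossible because $P'$ has at most $n-1$ zeros in a period.

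The ratio $\ell_j/\ell_{j+1}$ decreases from $\infty$ to $0$ on $(x_j,x_{j+1})$. Let $a_j$ be the point where it equals $1$. Then $\ell_j\ge1/2$ on $[a_{j-1},a_j]$. For $a$ in this interval, the identity $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ gives
\begin{equation}\label{grow}
|\ell_j(a+iy)|\ge\frac12\prod_{k\ne j}\Bigl(1+\frac{\sinh^2(y/2)}{\sin^2((a-x_k)/2)}\Bigr)^{1/2}.
\end{equation}
For $|y|=1/N$, the fraction is at least $\phi_N(a-x_k)$. Since $1+t\ge2^t$ on $[0,1]$, it follows that
\begin{equation}\label{grow2}
|\ell_j(a\pm i/N)|\ge c\Bigl(1+\sum_{k\ne j}\phi_N(a-x_k)\Bigr).
\end{equation}

\emph{Step 2: the identity.} Put $g(z)=e^{imz}$,
\[
Q(z)=\prod_{k=1}^n\sin\frac{z-x_k}2,\qquad
\omega_{jk}(z)=\frac12\cot\frac{z-x_j}2-\frac12\cot\frac{z-x_k}2 .
\]
The function $\ell_j^2/Q^2$ has zero residues. For $j\ne k$ we have $\ell_j\ell_k/Q^2=\kappa_{jk}\omega_{jk}$ with a constant $\kappa_{jk}\ne0$. Suppose that numbers $\Phi_{jk}$ satisfy
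\begin{equation}\label{flow}
\sum_{k\ne j}(\Phi_{jk}-\Phi_{kj})=\operatorname*{Res}_{x_j}\frac g{Q^2},\qquad j=1,\dots,n .
\end{equation}
Then
\begin{equation}\label{rep0}
g=\sum_jg(x_j)\ell_j^2+\sum_{j\ne k}\frac{\Phi_{jk}}{\kappa_{jk}}\ell_j\ell_k .
\end{equation}
Indeed, the difference of the two sides belongs to $\mathcal T_{2N}$ and vanishes at the nodes, and its quotient by $Q^2$ has zero residues. It therefore has $2n>4N$ zeros, counted with multiplicity, and vanishes identically.

Let $\gamma_j$ consist of the two horizontal sides of the positively oriented rectangle $[a_{j-1},a_j]\times[-1/N,1/N]$. Define
\[
V_j=\frac1{2\pi i}\int_{a_j-i/N}^{a_j+i/N}\frac{g\,dz}{Q^2},\qquad
G_{jk}=\frac1{2\pi i}\int_{\gamma_j}\frac{g(z)U(x_k-z)\ell_k(z)}{Q(z)^2}\,dz .
\]
Lagrange's formula for $x\mapsto U(x-z)$ gives $\sum_kU(x_k-z)\ell_k(z)=1$. Hence the residue in \eqref{flow} equals $V_j-V_{j-1}+\sum_kG_{jk}$.

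On the other hand, $\sum_jG_{jk}=0$. To see this, note that the sum consists of two integrals over full periods. The numerator belongs to $\mathcal T_{2N}$, whereas $|Q^2|$ grows like $e^{(2N+1)|\operatorname{Im}z|}$, so the two lines can be moved to $\pm i\infty$. Thus \eqref{flow} holds with $\Phi_{jk}=G_{jk}+V_j\mathbf 1_{\{k=j+1\}}$.

\emph{Step 3: the coefficients.} Put $\mu_{jj}=1$. The other coefficients in \eqref{rep0} are made up of the terms
\begin{align*}
\frac{V_j}{\kappa_{j,j+1}}&=\frac1{2\pi i}\int_{a_j-i/N}^{a_j+i/N}e^{imz}\frac{\omega_{j,j+1}(z)}{\ell_j(z)\ell_{j+1}(z)}\,dz,\\
\frac{G_{jk}}{\kappa_{jk}}&=\frac1{2\pi i}\int_{\gamma_j}e^{imz}U(x_k-z)\frac{\omega_{jk}(z)}{\ell_j(z)}\,dz .
\end{align*}
We assign the second term to the pair $(j,k)$. We assign the first to $(j,j+1)$ or $(j+1,j)$, choosing as the second index $k$ the one that minimizes $d(a_j-x_k)$. Let $\langle z\rangle$ denote $z$ with its real part reduced modulo $2\pi$ to $(-\pi,\pi]$. Define $\mu_{jk}(s)$ as the sum of the terms assigned to $(j,k)$, with $e^{imz}$ replaced by $e^{is\langle z-x_k\rangle}$. Then \eqref{rep} holds. On the contours, the modulus of this exponential plus $N$ times the modulus of its derivative in $s$ is at most $C(1+Nd(\re z-x_k))$.

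Consider a term of the first kind. Put $s_1=\sin\frac{a_j-x_j}2$, $s_2=\sin\frac{x_{j+1}-a_j}2$, $t=\sinh\frac y2$, and $d_*=d(a_j-x_k)$, so that $\min(s_1,s_2)=\sin(d_*/2)$. Keeping one factor in \eqref{grow}, we obtain
\[
\Bigl|\frac{\omega_{j,j+1}}{\ell_j\ell_{j+1}}(a_j+iy)\Bigr|
\le\frac{2(s_1+s_2)s_1s_2}{(s_1^2+t^2)(s_2^2+t^2)}\le\frac{Cd_*}{d_*^2+y^2}.
\]
The integral over $|y|\le1/N$ is at most $C/(1+Nd_*)$. So such a term contributes at most $C$ to the corresponding $\alpha$, and at most two such terms enter \eqref{cut}.

On $\gamma_j$ we have $|\omega_{jk}|\le CN$. By \eqref{grow2}, a term of the second kind contributes to $\alpha_{jk}$ at most
\[
CN\int_{a_{j-1}}^{a_j}\frac{\phi_N(a-x_k)^2}{1+\sum_{k'\ne j}\phi_N(a-x_{k'})}\,da .
\]
For $j\notin J$, the sum of the integrands over $k\in J$ is at most $\max_{k\in J}\phi_N(a-x_k)$. This maximum is attained at the first or the last node of $J$. Summing over $j\notin J$, we get at most $CN\int_{-\pi}^\pi\phi_N\le C$. The theorem is proved.
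\end{proof}

The second theorem compares the squares of the quadrature weights, locally, with the measure $\lambda_N\,dF$.

\begin{thm}\label{tw}
For any quadrature from Theorem~\ref{tquad}, any $y$, and $1\le M\le N$,
\[
\sum_jw_j^2\phi_M(x_j-y)\le C\int\phi_M(x-y)\lambda_N(x)F(dx).
\]
\end{thm}

\begin{proof}
Let $F'$ be the measure with masses $w_j$ at the points $x_j$. Let $D$ be the periodic right-continuous function with mean zero such that $dD=F-F'$. We first show that
\begin{equation}\label{cms}
|D(a)|\le\lambda_N(a),\qquad |D(a-)|\le\lambda_N(a).
\end{equation}
This is a Chebyshev--Markov--Stieltjes inequality, and we use the classical argument (compare \cite{LV}).

Put $\sigma(x)=(x-a)/(2\pi)-1/2$ on $(a,a+2\pi)$. The numbers $D(a)$ and $D(a-)$ equal $\int\sigma\,d(F-F')$, where $\sigma(a)$ is taken to be $1/2$ and $-1/2$, respectively. Take a quadrature with nodes $a<y_1<\dots<y_{2N}$. Let $P_\pm\in\mathcal T_{2N}$ have the same values and first derivatives as $\sigma$ at all $y_k$, and let $P_\pm(a)=\pm1/2$.

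The function $P_+-\sigma$ tends to $1$ and $0$ at the left and right ends of the interval. Its derivative is a nonzero element of $\mathcal T_{2N}$. It vanishes at the points $y_k$ and inside each of the intervals $(y_1,y_2),\dots,(y_{2N},a+2\pi)$. These $4N$ zeros are therefore simple, and there are no others. Hence the $y_k$ are local minima, and $P_+\ge\sigma$. By symmetry, $P_-\le\sigma$. Both $\int\sigma\,dF$ and $\int\sigma\,dF'$ thus lie between $\int P_-\,dF$ and $\int P_+\,dF$. The last two numbers differ by $\lambda_N(a)$, which proves \eqref{cms}.

Put $\Theta=D|D|/2$, and note that $(D(x)-D(x'))^2\le4|\Theta(x)-\Theta(x')|$. Between the nodes, $d\Theta\le\lambda_N\,dF$ by \eqref{cms}. At $x_j$, the function $D$ drops by $w_j-f_j$, where $f_j=F\{x_j\}\le w_j$. Hence $\Theta$ drops by at least $(w_j-f_j)^2/4\ge w_j^2/4-w_jf_j$. As measures,
\begin{equation}\label{theta}
d\Theta\le\lambda_N\,dF-\tfrac14\lambda_N\,dF'.
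\end{equation}

Let $\phi(x)=\phi_{\theta M}(x-y)$, where $0<\theta<1$; then $|\phi'|\le\theta N\phi$. Put $I_1=\int\phi\lambda_N\,dF$ and $I_2=N\int\phi D^2dx$. Integration by parts gives $|\int\phi\,d\Theta|\le\theta I_2/2$. Together with \eqref{theta}, this yields
\begin{equation}\label{i12}
\sum_jw_j^2\phi(x_j)\le4I_1+2\theta I_2,\qquad\int\phi\,|d\Theta|\le2I_1+\theta I_2 .
\end{equation}

It remains to estimate $I_2$. The probability density $k=|U|^2/\int_{-\pi}^\pi|U|^2$ belongs to $\mathcal T_N$ and satisfies $k\le CN\phi_N^6$. The Fourier coefficients of $D$ up to order $2N$ vanish, so $D*k=0$. By Jensen's inequality,
\[
D(x)^2\le4\int_{-\pi}^\pi|\Theta(x)-\Theta(x-t)|k(t)\,dt .
\]
Since $\phi(x)\le2(1+N^2t^2)\phi(x')$ for $|x-x'|\le|t|$, we get
\[
I_2\le8N\int_{-\pi}^\pi|t|(1+N^2t^2)k(t)\,dt\int\phi\,|d\Theta|\le C(2I_1+\theta I_2).
\]
For a small absolute $\theta$, this gives $I_2\le CI_1$. The theorem now follows from \eqref{i12}, because $\phi_M\le\phi_{\theta M}\le\theta^{-2}\phi_M$.
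\end{proof}

\section{The construction of the criterion}\label{sec4}

We begin with a stationary Gaussian sequence $X_{-N},\dots,X_N$. In the next lemma, $\rho$ and $r$ are covariance sequences, and $F$ is the spectral measure of $\rho$ on the circle. For an integer $1\le M\le N$, put
\[
I_l=\Bigl[\frac{2\pi l}M,\frac{2\pi(l+1)}M\Bigr),\qquad\hat v_l=\int_{I_l}\lambda_N\,dF,\qquad l=0,\dots,M-1 .
\]

\begin{lem}\label{lseq}
There are a Wick form $S$ of degree four and Wick forms $Y_0,\dots,Y_M$ of degree two in $X_{-N},\dots,X_N$ such that, for every $r$,
\begin{equation}\label{mean}
\E_rS\ge\frac1M\sum_{m=0}^Mh(m)^2,\qquad\E_rY_m=h(m),
\end{equation}
and, for every $q\ge2$,
\begin{align}
(\E_\rho|S|^q)^{1/q}&\le C\bigl(\sqrt q\,|\hat v|_2+q|\hat v|_\infty+q^2\Lambda_N^2\bigr),\label{momS}\\
(\E_\rho|Y_m|^q)^{1/q}&\le C\bigl((q|\hat v|_1)^{1/2}+q\Lambda_N\bigr).\label{momY}
\end{align}
\end{lem}

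\begin{proof}
Take a quadrature with nodes in $[0,2\pi)$, and put $W=\diag(w_j)$. Write $\ell_j(x)=\sum_{|t|\le N}c_{jt}(\cos tx+\sin tx)$ with real $c_{jt}$, and let $\eta_j=\sum_tc_{jt}X_t$. The spectral measure $G$ of $r$ is even, and therefore $\E_r\eta_j\eta_k=\int\ell_j\ell_k\,dG$. Thus $\eta$ has covariance matrix $W+H$, where $H_{jk}=\int\ell_j\ell_k\,d(G-F)$.

\emph{The definition of $S$.} Consider the blocks $J_l=\{k:x_k\in I_l\}$, and put
\[
b_l(s)=\sum_{k\in J_l}\sum_je^{is(x_k-2\pi l/M)}\mu_{jk}(s)H_{jk},\qquad0\le s\le M .
\]
By \eqref{rep}, $h(m)=\sum_le^{2\pi iml/M}b_l(m)$. We substitute $b_l(m)=b_l(0)+\int_0^mb_l'(s)ds$ and apply the Cauchy--Schwarz inequality and Parseval's identity. This gives
\begin{equation}\label{pars}
\frac1M\sum_{m=0}^Mh(m)^2\le4\sum_l|b_l(0)|^2+\frac4M\int_0^M\sum_l|Mb_l'(s)|^2ds .
\end{equation}

In $b_l(0)$ and $Mb_l'(s)$, the coefficient of $H_{jk}$ is at most $C\alpha_{jk}\mathbf 1_{\{k\in J_l\}}$ in modulus. Separate the real and imaginary parts. The right-hand side of \eqref{pars} then becomes an integral, with total weight $16$, of expressions $\sum_l(\tr R_lH)^2$. Here the $R_l$ are real symmetric matrices that do not depend on $r$. Since $2|\xi_j\xi_k|\le\xi_j^2+\xi_k^2$, they satisfy $-D_l\le R_l\le D_l$, where $D_l$ is diagonal with entries
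\[
d_{lj}=C\quad(j\in J_l),\qquad d_{lj}=C\sum_{k\in J_l}\alpha_{jk}\quad(j\notin J_l).
\]
By \eqref{cut}, $\sum_lD_l\le CI$.

For a symmetric matrix $K$, put
\[
\mathcal W(K)=\wick{(\eta^{\top}K\eta)^2}=(\eta^{\top}K\eta-\tr KW)^2-4\eta^{\top}KWK\eta+2\tr(KWKW).
\]
If $K\ge0$, then
\[
\E_r\mathcal W(K)=(\tr KH)^2+2\tr(KHKH)\ge(\tr KH)^2 .
\]
Define $S$ by replacing every $(\tr R_lH)^2$ on the right-hand side of \eqref{pars} by
\[
\tfrac12\mathcal W(D_l+R_l)+\tfrac12\mathcal W(D_l-R_l).
\]
The expectation of this expression is at least $(\tr R_lH)^2$. This proves the first part of \eqref{mean}.

\emph{The moments of $S$.} It suffices to prove \eqref{momS} for $\sum_l\mathcal W(K_l)$, where $0\le K_l\le2D_l$. Put $v'_l=\sum_{j\in J_l}w_j^2$ and $v''_l=\sum_jd_{lj}w_j^2$. Then
\[
v''_l\le Cv'_l+C\sum_{l'\ne l}v'_{l'}\sum_{j\in J_{l'},\,k\in J_l}\alpha_{jk},\qquad
v'_l\le C\sum_{l'}\phi_M\Bigl(\frac{2\pi(l-l')}M\Bigr)\hat v_{l'},
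\]
where the second inequality follows from Theorem~\ref{tw}. Both kernels have bounded row and column sums, the first one by \eqref{cut}. The Schur test gives
\begin{equation}\label{schur}
|v'|_s+|v''|_s\le C|\hat v|_s,\qquad s=1,2,\infty .
\end{equation}

Under $\mathbb H$ we may write $\eta=W^{1/2}g$ with a standard Gaussian vector $g$. We apply Theorem~\ref{tlat} to the tensor $a=\sum_l\tilde K_l\otimes\tilde K_l$, where $\tilde K_l=W^{1/2}K_lW^{1/2}$. Note that $\sum_l\tilde K_l\le CW\le C\Lambda_NI$. The Gram matrix $\Gamma_{ll'}=\tr\tilde K_l\tilde K_{l'}$ has nonnegative entries, and its $l$th row sum is at most $Cv''_l$. Hence $0\le\Gamma\le C\diag(v'')$. By \eqref{schur},
\begin{gather*}
\|a\|_{\{1234\}}=\|\Gamma\|_{HS}\le C|\hat v|_2,\qquad
\|a\|_{\{12\}\{34\}}=\|\Gamma\|\le C|\hat v|_\infty,\\
\|a\|_{\{13\}\{24\}}=\|a\|_{\{14\}\{23\}}\le\Bigl\|\sum_l\tilde K_l\Bigr\|^2\le C\Lambda_N^2,\\
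\|a\|_{\{1\}\{234\}}^2\le\|\Gamma\|\sup_{|y|_2=1}\sum_l|\tilde K_ly|_2^2\le C|\hat v|_\infty\Lambda_N^2 .
\end{gather*}
By symmetry and refinement, the last bound applies to every partition that contains a singleton, in particular to all partitions into three parts. The partition into four parts refines $\{13\}\{24\}$. Since $q^{3/2}|\hat v|_\infty^{1/2}\Lambda_N\le q|\hat v|_\infty+q^2\Lambda_N^2$, we obtain \eqref{momS}.

\emph{The forms $Y_m$.} Put $Y_m=\re\sum_{j,k}e^{imx_k}\mu_{jk}(m)\wick{\eta_j\eta_k}$. Its expectation is $h(m)$ by \eqref{rep}. Its matrix $R$ satisfies $\|R\|\le C$ by the Schur test. Hence $W^{1/2}RW^{1/2}$ has operator norm at most $C\Lambda_N$ and Hilbert--Schmidt norm at most $C\|W\|_{HS}=C|v'|_1^{1/2}$. Theorem~\ref{tlat} and \eqref{schur} give \eqref{momY}.
\end{proof}

We return to continuous time. For a small step $\Delta$, we apply Lemma~\ref{lseq} to $X(\Delta),\dots,X(n\Delta)$, with integers $M\le N$ such that
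\begin{equation}\label{adm}
L/2-2\Delta\le N\Delta\le L/2-\Delta,\qquad A-2\Delta\le M\Delta\le A-\Delta .
\end{equation}
The spectral measure of this sequence is the image of $F$ under $x\mapsto\Delta x\bmod2\pi$.

\begin{lem}\label{llim}
As $\Delta\to0$ subject to \eqref{adm}, we have $\limsup\Lambda_N\le\Lambda$ and $\limsup|\hat v|_s\le C|v|_s$ for $s=1,2,\infty$. Moreover,
\begin{equation}\label{loc}
\Lambda^2\le C|v|_\infty,\qquad\int\lambda^2\,d\nu\le C|v|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
The number $\lambda_N(\Delta x)$ is the infimum in Definition~\ref{dchr} with the $t_k$ restricted to the grid. Hence $\lambda(x)\le\lambda_N(\Delta x)\le\rho(0)$. Moving the $t_k$ of a given sum to the nearest grid points, we see that $\limsup\lambda_N(\Delta x_\Delta)\le\lambda(x)$ whenever $x_\Delta\to x$. If $|x_\Delta|\to\infty$ and $|x_\Delta|\le\pi/\Delta$, then the sums $P(y)=n^{-1}\sum_{k=1}^ne^{ik\Delta(y-x_\Delta)}$ are bounded and tend to zero pointwise, so that $\lambda_N(\Delta x_\Delta)\to0$. This proves the statement about $\Lambda_N$.

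The measures $\lambda_N(\Delta x)F(dx)$ converge to $\nu$ in total variation, and their mass outside $[-\pi/\Delta,\pi/\Delta)$ tends to zero. Within this interval, the preimage of each arc $I_l$ meets a bounded number of the sets $E_{l'}$, and conversely. This proves the statement about $\hat v$.

Finally, apply Theorem~\ref{tw} with $y=\Delta x$ to a quadrature with node $\Delta x$, and let $\Delta\to0$. For $x\in E_l$ we get
\[
\lambda(x)^2\le C\int\frac{\nu(dy)}{1+A^2(x-y)^2}\le C\sum_{l'}\frac{v_{l'}}{1+(l-l')^2},
\]
which implies \eqref{loc}.
\end{proof}

\begin{thm}\label{tup}
For every continuous covariance function $\rho$ and every $\gamma>0$, there is a polynomial statistic $S$ of degree at most four such that, with $z_\delta=C(\Psi+\gamma)^2$,
\[
\Prob_\rho\{|S|>z_\delta\}\le\delta,\qquad
\Prob_r\{|S|\le z_\delta\}\le\beta\quad\text{if }\ \|r-\rho\|_2\ge C'\beta^{-2}(\Psi+\gamma).
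\]
Here $C$ and $C'$ are absolute constants. In particular, $\varepsilon_p\le C'\beta^{-2}\Psi$ for $1\le p\le2$.
\end{thm}

\begin{proof}
An alternative may coincide with $\rho$ on a given grid, so we average over the step. Fix a small $\Delta_0$. For $\Delta\in[\Delta_0,2\Delta_0]$, put $N=\lfloor L/(2\Delta)\rfloor-1$ and $M=\lfloor A/\Delta\rfloor-1$. For $1\le p<\infty$, let
\[
[h]_p^p=\frac1A\int_{\Delta_0}^{2\Delta_0}\sum_{m=0}^M|h(m\Delta)|^p\,d\Delta .
\]
After the substitution $\tau=m\Delta$, a point $\tau\in[\Delta_0,A-2\Delta_0]$ receives the weight $\sum1/m\ge1/2$, the sum being over $\tau/(2\Delta_0)\le m\le\tau/\Delta_0$. On the rest of $[0,A]$, we use the bound $|h(\tau)|\le|h(0)|+2\rho(0)$ and the term $m=0$. Thus, for every $r$,
\begin{equation}\label{disc}
\|h\|_p\le5[h]_p+2\rho(0)(3\Delta_0/A)^{1/p}.
\end{equation}

Let $S_\Delta$ be the statistic of Lemma~\ref{lseq} for the step $\Delta$, and let $q=2u$. If $\Delta_0$ is small, then Lemma~\ref{llim} gives $(\E_\rho|S_\Delta|^q)^{1/q}<C(\Psi+\gamma)^2$.

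We may take the coefficients of the Wick form $S_\Delta$ piecewise constant in $\Delta$. Indeed, by \eqref{wick} its expectation depends only on the sequence $h(m\Delta)$, and the proof of \eqref{mean} is valid for any even signed measure in place of $G-F$. So \eqref{mean} remains true when the same coefficients are used with another step and the same $N$ and $M$. The moment under $\mathbb H$ is continuous in the step. It remains to take a finite cover of the closure of each interval on which $N$ and $M$ are constant; \eqref{adm} holds on these closures.

Now put
\[
S=\int_{\Delta_0}^{2\Delta_0}S_\Delta\,\frac{d\Delta}\Delta .
\]
By Minkowski's inequality, $(\E_\rho|S|^q)^{1/q}\le C(\Psi+\gamma)^2$, and Markov's inequality gives the bound for the level. By \eqref{mean}, $\E_rS\ge[h]_2^2$. If $\Delta_0$ is small and $\|h\|_2\ge\gamma$, then \eqref{disc} yields $\E_rS\ge\|h\|_2^2/100$. By Theorem~\ref{tcw},
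\[
\Prob_r\{|S|\le z_\delta\}\le C\bigl(z_\delta/\|h\|_2^2\bigr)^{1/4},
\]
and the theorem is proved.
\end{proof}

We arrive at the following rule.

\begin{crt}
Given $\rho$ and a level $\delta$, compute the statistic $S$ of Theorem~\ref{tup}. Reject $\mathbb H$ if $|S|>z_\delta$, and accept it otherwise.
\end{crt}

\begin{remark}
The threshold $z_\delta$ may be replaced by the $(1-\delta)$-quantile of $|S|$ under $\Prob_\rho$. This preserves the level and does not decrease the power, so the value of $C$ is not needed in order to apply the criterion.
\end{remark}

\section{A lower bound for the separation radius}\label{sec5}

We use Ingster's method of random alternatives \cite{IS}. The Christoffel function will bound the information that the observation carries about them.

Bounded continuous functions are dense in $L_1$ of any finite Borel measure on $L_2[0,L]$, and the step function interpolations of $X$ converge to $X$ in probability. Therefore, under $\Prob_\rho$ and any given mixture of alternatives, a criterion can be approximated by criteria that depend on finitely many values $X(t)$. It suffices to obtain bounds for the latter that do not depend on the chosen finite set.

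Fix such a set. Let $\zeta_k=\sum_tc_{kt}X(t)$ form an orthonormal basis, under $\Prob_\rho$, of the span of these values, and put $P_k(x)=\sum_tc_{kt}e^{itx}$. The $P_k$ are orthonormal in $L_2(F)$. Applying Definition~\ref{dchr} to a multiple of $\sum_k\overline{P_k(x)}P_k$, we get
\begin{equation}\label{ker}
\sum_k|P_k(x)|^2\le1/\lambda(x).
\end{equation}
For a bounded even function $b$, let $B_b$ be the real symmetric matrix $(\int bP_j\overline{P_k}\,dF)$. Then $\|B_b\|\le\sup|b|$. Passing to a basis of eigenvectors and using Jensen's inequality and \eqref{ker}, we obtain
\begin{equation}\label{info}
\tr B_b^s\le\int b^s\lambda^{-1}dF,\qquad s=2,4,
\end{equation}
with the convention $0/0=0$. If $b\ge-1$, let $r_b$ be the covariance function with spectral measure $(1+b)F$. Under $r_b$, the vector $\zeta$ has the law $N(0,I+B_b)$ and determines the chosen values of $X$ in the same way as under $\rho$.

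\begin{lem}\label{lmix}
There is an absolute constant $\theta_0>0$ with the following property. Let $b$ be a random bounded even function with a symmetric distribution, and let $b'$ be an independent copy. Suppose that $\E\exp\{\tr B_bB_{b'}\}\le e^{\theta_0u}$ for every finite set of times. Suppose also that, on an event $\Omega$ of probability at least $1/72$,
\[
|b|\le\tfrac12,\qquad\int b^4\lambda^{-1}dF\le\theta_0u,\qquad\|r_b-\rho\|_p\ge\varepsilon .
\]
Then $\varepsilon_p\ge\varepsilon$.
\end{lem}

\begin{proof}
For $b,b'\in\Omega$, the expectation under $\Prob_\rho$ of the product of the two likelihood ratios is $\det(I-B_bB_{b'})^{-1/2}$. Expanding the logarithm and using \eqref{info}, we bound it by
\[
\exp\bigl\{\tfrac12\tr B_bB_{b'}+\tfrac13\|B_bB_{b'}\|_{HS}^2\bigr\}\le e^Z,\qquad Z=\tfrac12\tr B_bB_{b'}+\tfrac12\theta_0u .
\]
By symmetry, $\E e^Z\ge1$, and so $\E(e^Z-1)^2\le e^{2\theta_0u}-1$. Suppose that a criterion of level $\delta$ has power at least $1/2$ against every $r_b$ with $b\in\Omega$. Two applications of the Cauchy--Schwarz inequality give
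\[
\tfrac14\le\delta\,\E\bigl(e^Z\mid\Omega\times\Omega\bigr)\le e^{-u}\bigl(1+72\sqrt{e^{2\theta_0u}-1}\bigr).
\]
For a small $\theta_0$, this fails for all $u\ge\ln5$.
\end{proof}

We also need a standard inequality. If $\epsilon$ and $\epsilon'$ are independent sequences of independent random signs and $\|\Gamma\|\le1/2$, then applying $\cosh x\le e^{x^2/2}$ twice gives
\begin{equation}\label{rad}
\E\exp\{\epsilon^{\top}\Gamma\epsilon'\}\le\det(I-\Gamma^{\top}\Gamma)^{-1/2}\le\exp\|\Gamma\|_{HS}^2 .
\end{equation}

\begin{thm}\label{tlow}
For every continuous covariance function $\rho$ and every $p\ge1$, we have $\varepsilon_p\ge c\Psi$.
\end{thm}

\begin{proof}
It suffices to take $p=1$. For $l\le y<l+1$,
\[
\int_0^1\cos(sy)\cos\bigl(s(l+\tfrac12)\bigr)ds=\tfrac12\sinc(y-l-\tfrac12)+\tfrac12\sinc(y+l+\tfrac12)\ge\tfrac13 .
\]
Hence the Fourier transform of an even positive measure $\mu$ concentrated on $E_l$ satisfies
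\begin{equation}\label{third}
\|\hat\mu\|_1\ge\mu(E_l)/3 .
\end{equation}

If a criterion has level $\delta$ and power at least $1/2$ against an alternative, then the Kullback--Leibler divergence of that alternative from $\Prob_\rho$ is at least $-\frac12\ln(4\delta(1-\delta))\ge u/8$. For $B\ge0$, the divergence of $N(0,I+B)$ from $N(0,I)$ is at most $\min\{\frac12\tr B,\frac14\tr B^2\}$.

\emph{The third term of $\Psi$.} Let $\lambda(x)>0$. Add to $F$ the mass $u\lambda(x)/5$, divided equally between $x$ and $-x$. An exponential sum that vanishes in $L_2(F)$ vanishes at $\pm x$, so $\zeta$ still determines the chosen values. By \eqref{ker}, its covariance matrix is $I+B$ with $B\ge0$ and $\tr B\le u/5$. The divergence is at most $u/10$, and \eqref{third} gives $\varepsilon_1\ge u\lambda(x)/15$.

\emph{The second term.} Let $v_l>0$, and take $b=t\lambda\mathbf 1_{E_l}$, where $t>0$ and $t^2v_l=u/4$. By \eqref{info}, the divergence is at most $u/16$. Hence $\varepsilon_1\ge tv_l/3=(uv_l)^{1/2}/6$.

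\emph{The first term.} We may assume that $0<\sqrt u\,|v|_\infty\le|v|_2$, since otherwise the first term does not exceed the second. Take independent random signs $\epsilon_l$ and a small absolute constant $\theta$, and put
\[
b=t\lambda\sum_l\epsilon_l\mathbf 1_{E_l},\qquad t^4|v|_2^2=\theta u .
\]
By \eqref{loc}, $|b|\le C\theta^{1/4}$ and $\int b^4\lambda^{-1}dF\le C\theta u$. Further, $\tr B_bB_{b'}=\epsilon^{\top}\Gamma\epsilon'$ for a Gram matrix $\Gamma$. Applying \eqref{info} with arbitrary coefficients in place of the signs, we get $0\le\Gamma\le t^2\diag(v)$. Hence $\|\Gamma\|\le\sqrt\theta$ and $\|\Gamma\|_{HS}^2\le\theta u$, and \eqref{rad} applies.

We have $r_b-\rho=t\sum_l\epsilon_lk_l$, where $k_l(\tau)=\int_{E_l}\cos(\tau x)\nu(dx)$. The Khinchin and Minkowski inequalities and \eqref{third} give
\[
\E\|r_b-\rho\|_1\ge\frac t{\sqrt2}\Bigl(\sum_l\|k_l\|_1^2\Bigr)^{1/2}\ge\frac{t|v|_2}{3\sqrt2}.
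\]
Also, $\E\|r_b-\rho\|_1^2\le t^2|v|_2^2$. By the Paley--Zygmund inequality, $\|r_b-\rho\|_1\ge t|v|_2/9$ with probability at least $1/72$. Lemma~\ref{lmix} yields $\varepsilon_1\ge(\theta u|v|_2^2)^{1/4}/9$. The theorem is proved.
\end{proof}

Theorems \ref{tup} and \ref{tlow} together give \eqref{main}.

\section{The case $p>2$ and examples}\label{sec6}

\begin{thm}\label{tp}
For every continuous covariance function $\rho$ and $2<p<\infty$,
\[
c\Psi\le\varepsilon_p\le Cp\,\beta^{-2}\bigl((u|v|_1)^{1/2}+u\Lambda\bigr).
\]
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{tlow}. Choose the forms $Y_{m,\Delta}$ of Lemma~\ref{lseq} with piecewise constant coefficients, as in the proof of Theorem~\ref{tup}. Define $[Y]_p$ by putting $Y_{m,\Delta}$ in place of $h(m\Delta)$ in $[h]_p$. As in \cite{KT}, we apply the generalized Minkowski inequality, here with $q=p+u$. Let $\gamma>0$. By \eqref{momY} and Lemma~\ref{llim}, for small $\Delta_0$,
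\[
\Prob_\rho\{[Y]_p>z\}\le\delta,\qquad z=Cp\bigl((u|v|_1)^{1/2}+u\Lambda\bigr)+\gamma .
\]
Given $r$, take a linear functional of norm one with respect to $[\cdot]_p$ that equals $[h]_p$ at $h$. Its value at $Y$ is a polynomial of degree two with expectation $[h]_p$ and modulus at most $[Y]_p$. By Theorem~\ref{tcw}, $\Prob_r\{[Y]_p\le z\}\le C(z/[h]_p)^{1/2}$. It remains to use \eqref{disc} and to let $\Delta_0$ and $\gamma$ tend to zero.
\end{proof}

\begin{remark}
Theorems \ref{tup}--\ref{tp} show that, for each $1\le p<\infty$, the radius $\varepsilon_p$ is zero if and only if $\lambda\equiv0$.
\end{remark}

\begin{thm}\label{tp2}
Let $2<p<\infty$, and let $F(dx)\ge c_0(1+x^2)^{-m}dx$ for some $c_0>0$ and some integer $m\ge1$.

\emph{(a)} If $F$ has a square integrable density outside a bounded set, then
\[
\varepsilon_p\asymp\Psi\asymp\Bigl(u\int\lambda\,dF\Bigr)^{1/2}+u\Lambda ,
\]
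with constants depending only on $\rho$, $A$, $p$, and $\beta$.

\emph{(b)} If $F$ has a bounded density and $1\le A\le T/3$, then
\[
\varepsilon_p\asymp A^{-1/(2p)}T^{-1/2},
\]
with constants depending only on $\rho$, $p$, $\delta$, and $\beta$.
\end{thm}

\begin{proof}
In this proof, the constants may depend on the listed parameters. We first show that
\begin{equation}\label{two}
\frac{c}{(1+L)(1+x^2)^m}\le\lambda(x)\le\int\sinc^2\frac{L(y-x)}2\,F(dy).
\end{equation}
The upper bound follows from Definition~\ref{dchr}. If $P$ is admissible in that definition, then $P(y)\sinc^m(y-x)$ is square integrable and has its spectrum in an interval of length $L+2m$. Hence
\[
1\le\frac{L+2m}{2\pi}\int|P(y)|^2\sinc^{2m}(y-x)\,dy\le C(1+L)(1+x^2)^m\int|P|^2dF,
\]
which gives the lower bound.

(a) Let $F$ have a density $f\in L_2$ outside $[-K,K]$. By \eqref{two} and Young's inequality,
\[
\nu\{|x|>K+1\}\le\frac{4\rho(0)^2}{L^2}+\frac{2\pi}L\int f^2\le\frac CL,\qquad\nu[-1,1]\ge\frac cL .
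\]
Therefore $|v|_1\le C\nu[-K-1,K+1]\le C|v|_\infty$, and Theorem~\ref{tp} applies.

(b) \emph{The upper bound.} By \eqref{two}, $\lambda\le C/L$. Hence $|v|_2^2\le C/(AL^2)$ and $\Psi\le CA^{-1/4}L^{-1/2}$. We combine three criteria of level $\delta/3$. By Theorem~\ref{tup}, the first detects $\|h\|_2\ge CA^{-1/4}L^{-1/2}$. By the same theorem with $A$ and $T$ both replaced by $L/2$, the second detects
\[
\kappa:=\Bigl(\frac2L\int_0^{L/2}h(\tau)^2d\tau\Bigr)^{1/2}\ge CL^{-3/4}.
\]
For the third, take an even integer $q\ge p$ and put
\[
Z_\tau=\frac4L\int_0^{L/4}X(t)X(t+\tau)\,dt,\qquad S=\frac1A\int_0^A\wick{Z_\tau^q}\,d\tau,
\]
where the Wick product is that of the $2q$ factors $X$.

Since $A\le L/4$, the variable $Z_\tau$ is the quadratic form of a symmetric operator $R_\tau$ on $L_2[0,L/2]$ with $\|R_\tau\|\le4/L$. Let $H$ be the operator on this space with kernel $h(s-t)$. Each pairing in \eqref{wick} splits the $q$ copies of $Z_\tau$ into cycles. A cycle of length one contributes $h(\tau)$. A cycle of length $s\ge2$ contributes $\tr((R_\tau H)^s)$, whose modulus is at most $\|R_\tau H\|_{HS}^s\le(C\kappa)^s$. By Young's inequality, $\E_rS\ge\frac12\|h\|_q^q-C\kappa^q$.

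Under $\mathbb H$, the Isserlis formula and the boundedness of the density give $\var Z_\tau\le C/L$ and $\var\int_0^A\psi(\tau)Z_\tau\,d\tau\le CL^{-1}\int_0^A\psi^2$. Thus the covariance operator of $Z$ on $L_2[0,A]$ has trace at most $CA/L$ and norm at most $C/L$. Its squared Hilbert--Schmidt norm is then at most $CA/L^2$, and
\[
\E_\rho S^2\le\frac C{A^2}\int_0^A\!\!\int_0^A\cov(Z_\tau,Z_{\tau'})^q\,d\tau\,d\tau'\le\frac C{AL^q}.
\]
By Chebyshev's inequality and Theorem~\ref{tcw}, a criterion based on $|S|$ detects $\|h\|_q\ge C'A^{-1/(2q)}L^{-1/2}$ whenever $\kappa\le CL^{-3/4}$. H\"older's inequality between the exponents $2$ and $q$ now gives the upper bound for $\varepsilon_p$.

\emph{The lower bound.} Let $K=\lfloor A\rfloor$, and let $\chi\ne0$ be a smooth function supported in $(0,1)$. Take independent random signs $\epsilon_k$ and, independently of them, independent Bernoulli variables $\xi_k$ with mean $K^{-1/2}$. For a small constant $t>0$, put
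\[
h(\tau)=\frac t{\sqrt L}\sum_{k=0}^{K-1}\xi_k\epsilon_k\chi(|\tau|-k),\qquad\Pi(x)=\sum_{k=0}^{K-1}\xi_k\epsilon_ke^{ikx}.
\]
Then $h$ is the Fourier transform of $bF$, where $b=t\re(\hat\chi\Pi)/(\pi\sqrt Lf)$ and $f$ is the density of $F$. Since $\hat\chi$ decreases rapidly, \eqref{two} gives
\[
|b|\le\frac{Ct}{\sqrt L}\sum_k\xi_k,\qquad\int b^s\lambda^{-1}dF\le Ct^sL^{1-s/2}\int_0^{2\pi}|\Pi|^s,\quad s=2,4 .
\]
The bound for $s=2$ holds for arbitrary real coefficients of $\Pi$. By \eqref{info}, it follows that $\tr B_bB_{b'}=\sum_{j,k}\xi_j\epsilon_j\xi'_k\epsilon'_k\Gamma_{jk}$ with $\|\Gamma\|\le Ct^2$. The row and column sums of $(\Gamma_{jk}^2)$ are at most $\|\Gamma\|^2$. We use \eqref{rad} and then integrate over $\xi'$ and $\xi$:
\[
\E e^{\tr B_bB_{b'}}\le\E\exp\Bigl\{\sum_{j,k}\xi_j\xi_k'\Gamma_{jk}^2\Bigr\}\le\E\exp\Bigl\{\frac{2\|\Gamma\|^2}{\sqrt K}\sum_j\xi_j\Bigr\}\le e^{4\|\Gamma\|^2}.
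\]
Further, $\E|\Pi(x)|^4\le3\E(\sum\xi_k)^2\le6K$. By the Paley--Zygmund and Markov inequalities, with probability at least $1/72$ we have $\sqrt K/2\le\sum\xi_k\le C\sqrt K$ and $\int_0^{2\pi}|\Pi|^4\le CK$. On this event,
\[
|b|\le Ct,\qquad\int b^4\lambda^{-1}dF\le Ct^4,\qquad\|h\|_p\ge ctA^{-1/(2p)}L^{-1/2}.
\]
Lemma~\ref{lmix} completes the proof.
\end{proof}

The first two examples below concern the covariance functions considered in \cite{KT}.

\begin{ex}
Let $\rho(\tau)=Be^{-a|\tau|}$, where $a,B>0$, and let $aA\ge1$. The number $1/\lambda(x)$ is the squared norm of $g(t)=e^{itx}$ in the reproducing kernel space of $X$ on $[0,L]$. This squared norm is $B^{-1}|g(0)|^2+(2aB)^{-1}\int_0^L|g'+ag|^2dt$. Hence
\[
\lambda(x)=\frac{2aB}{2a+L(a^2+x^2)},\qquad v_l\asymp\frac{B^2}{a^2AT}\Bigl(1+\frac l{aA}\Bigr)^{-4}.
\]
For $1\le p\le2$ and fixed $\beta$, we obtain
\[
\varepsilon_p\asymp\frac B{\sqrt{aT}}\biggl(\Bigl(\frac u{aA}\Bigr)^{1/4}+\Bigl(\frac u{aA}\Bigr)^{1/2}+\frac u{\sqrt{aT}}\biggr).
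\]
The threshold of \cite{KT} has order $Bu/\sqrt{aT}$. For $p>2$, both parts of Theorem~\ref{tp2} apply under their conditions on $A$ and $\delta$.
\end{ex}

\begin{ex}\label{ex2}
Let $\rho(\tau)=Be^{-a\tau^2}$, where $a,B>0$. Add a unit mass at $x$ to $F$. The resulting measure has exponential moments, so polynomials are dense in its space $L_2$. Polynomials are in turn limits of exponential sums with $t_k\in[0,L]$. Approximating the indicator of the point $x$, we get $\lambda(x)=0$. Thus $\varepsilon_p=0$ for all $1\le p<\infty$ and all $T\ge A$, whereas the threshold of \cite{KT} has order $T^{-1/2}$ for large $T$.
\end{ex}

\begin{ex}\label{ex3}
Let $F$ have the density $(x^2-1)^{-\gamma}\mathbf 1_{\{|x|>1\}}$, where $3/4<\gamma<1$. Fix $A$, $\delta$, $\beta$, and $1\le p<\infty$, and let $T\to\infty$. Put $y=\sqrt{x^2-1}$. For $|x_0|>1$ and the corresponding $y_0$, the function
\[
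P(x)=\sinc\frac{L(y-y_0)}2+\sinc\frac{L(y+y_0)}2
\]
is even in $y$. It is therefore an entire function of $x$ of exponential type $L/2$. It is square integrable on the real line, and $P(x_0)\ge3/4$. By the Paley--Wiener theorem, $P/P(x_0)$ can be used to estimate $\lambda(x_0)$. On each half-line we have $F(dx)\le y^{1-2\gamma}dy$, and so
\[
\lambda(x_0)\le\frac CL\Bigl(y_0+\frac1L\Bigr)^{1-2\gamma},\qquad\int\lambda\,dF\le CL^{-4(1-\gamma)}.
\]
Theorem~\ref{tp}, inequality \eqref{loc}, and monotonicity in $p$ give $\varepsilon_p\le CT^{-2(1-\gamma)}$.

On the other hand, the correlogram satisfies
\[
\var\hat\rho(\tau)=\iint\sinc^2\frac{T(x-x')}2\,\bigl(1+\cos\tau(x+x')\bigr)F(dx)F(dx').
\]
Restricting the integral to $x,x'\in(1,1+1/T)$, we get $\var\hat\rho(\tau)\ge cT^{-2(1-\gamma)}$ for $\tau\le1/4$. The threshold of \cite{KT} is therefore at least $cT^{-(1-\gamma)}$, and the separation radius is at most a constant times its square.
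\end{ex}

\end{document}
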